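\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Proof of the Near Optimal Decoupling Principle for Nonlinear Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the decoupling principle of Wang, Parunandi, Yu, Kalathil and Chakravorty for a nonlinear system with actuator noise of size $\epsilon$. The principle states that an optimal open loop plan with linear feedback has expected cost within $O(\epsilon^2)$ of the optimum. It also states that the variance of the cost is within $O(\epsilon^4)$ of the least variance among policies with the same plan.

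We derive both statements from one Taylor expansion and one identity, which expresses the noisy cost through the noiseless cost of the input that actually reaches the plant. The expectation of this identity bounds the cost of every policy from below. Its derivative shows that the leading term of the variance is the same for every feedback gain. The proof needs no recursion for the linearization error, no dynamic programming, and no smoothness of the optimal policy.
\end{abstract}

\section{Introduction}\label{sec1}
A common way to control a noisy nonlinear system is to plan as though there were no noise and then track the plan by linear feedback. This avoids dynamic programming, and one would like to know how much performance it gives up. Wang, Parunandi, Yu, Kalathil and Chakravorty answer this question for small noise in Propositions 1 and 2 of \cite{d2c}, on which their decoupled data based control (D2C) algorithm rests. Here we give a simpler proof of these two results. All comparisons refer to the arXiv version of \cite{d2c}.

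{\bf Related works:} Earlier proofs of near optimality expand either the trajectory or the value function.

The proof in \cite{d2c} is of the first kind and builds on \cite{separation}. It expands the dynamics, the policy and the cost at each time step, and propagates the state remainder by induction. It then extracts the quadratic part of the cost remainder and computes third moments of the linearized state. Finally, it applies the resulting estimate to the optimal policy. That policy varies with $\epsilon$, so this step presumes smoothness uniformly in $\epsilon$. The result is restated in \cite{experiments}, and the same decomposition of the trajectory is used in \cite{feedback}.

Expansions of the value function go back to Fleming \cite{fleming} in continuous time; see also \cite{feedback,tpfc}. In discrete time, Messerer et al.\ \cite{messerer} prove an $O(\epsilon^4)$ gap in expected cost for the controller that replans at every step. They differentiate the dynamic programming recursion, assuming bounded noise and a unique nondegenerate minimizer at each stage. Their theorem concerns a different controller and does not treat the variance.

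The ideas we use have well known precedents. Expanding the moments of a smooth function of a small random vector is the delta method \cite{oehlert}. Regarding the trajectory as a function of the noise corrupted input is standard in path integral control \cite{williams}. Our lower bound is an instance of information relaxation with a zero mean penalty \cite{rogers,brown}. The cancellation of the feedback term at an optimal plan is the envelope argument, which is applied to value functions in \cite{tpfc} and \cite[Lemma 2]{messerer}. No result from these works is needed below.

{\bf Our Contributions:} 1) We expand the total cost once, as a function of the whole noise sequence, so that parity replaces both lemmas of \cite{d2c}. 2) We compare with the optimal policy through the identity \eqref{key}, which requires no regularity of that policy. 3) From the same identity we read off the leading variance, and find that every gain solves the closed loop design problem of \cite{d2c}.

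Section \ref{sec2} states the model and the hypotheses. Section \ref{sec3} contains the proof. Section \ref{sec4} gives two examples that mark the limits of the statement.

\section{PROBLEM FORMULATION}\label{sec2}
The system and cost for which the principle is stated in \cite[Section III]{d2c} are
\begin{align}
x_{t+1}&=f(x_t)+B_t(u_t+\epsilon w_t),\quad 1\le t<T, \label{dyn}\\
J^\pi&=\sum_{t=1}^{T-1}\Big(l(x_t)+\tfrac12u_t'Ru_t\Big)+c_T(x_T). \label{cost}
\end{align}
The initial state $x_1\in\mathbb R^{n_x}$ is fixed, $u_t=\pi_t(x_t)\in\mathbb R^{n_u}$, the matrix $R$ is symmetric, and the $w_t$ are independent $N(0,W)$ vectors. All maps are Borel. We write $\tilde J^\pi=\E[J^\pi]$, with the value $+\infty$ if the positive part of $J^\pi$ is not integrable. An optimal policy $\pi^o$ minimizes $\tilde J^\pi$ at the given $\epsilon$. A symbol without a time index denotes a whole sequence, as in $w=(w_1,\dots,w_{T-1})$.

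Let $F^\pi(z)$ be the cost incurred by $\pi$ when $\epsilon w$ is replaced by a deterministic sequence $z$, so that
\[
J^\pi=F^\pi(\epsilon w).
\]
Setting $z=0$ gives the \emph{nominal} states $\bar x_t$, controls $\bar u_t$ and cost $\bar J^\pi=F^\pi(0)$.

The degree of smoothness is left unspecified in \cite{d2c}, and we fix it as follows. A policy $\pi$ is \emph{regular} if $f,l,c_T$ and the $\pi_t$ are $C^3$ near its nominal trajectory, and $\E[F^\pi(\epsilon_0w)^2]<\infty$ for some $\epsilon_0>0$. In that case $F^\pi$, being a finite composition of $C^3$ maps, is $C^3$ near $0$. The moment condition asks only that the variance be finite at one noise level. It holds whenever $f,l,c_T,\pi_t$ have polynomial growth.

A family of regular policies is \emph{uniformly regular} if there are common constants $r,M,\epsilon_0>0$ such that each $F^\pi$ has $C^3$ norm at most $M$ on $\{|z|\le r\}$ and $\E[F^\pi(\epsilon_0w)^2]\le M$.

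\section{A NEAR OPTIMAL DECOUPLING PRINCIPLE}\label{sec3}

\subsection{Expansion about the Nominal Trajectory}
We begin with the routine fact that a local Taylor remainder may be averaged over small Gaussian noise.

\begin{lemma}\label{L1}
Suppose that $|g(z)|\le C|z|^k$ for $|z|\le r$, and that $\E|g(\epsilon_0w)|\le C$. Then $\E|g(\epsilon w)|=O(\epsilon^k)$ for $0<\epsilon\le\epsilon_0$. The constant depends only on $C,k,r,\epsilon_0$ and the law of $w$.
\end{lemma}
\begin{proof}
The event $|\epsilon w|\le r$ contributes at most $C\epsilon^k\E|w|^k$. Let $d$ be the dimension of the support of $w$, and let $\lambda>0$ bound the eigenvalues of $W$. At points of that support with $|z|>r$, the density of $\epsilon w$ divided by that of $\epsilon_0w$ is at most
\[
\rho=(\epsilon_0/\epsilon)^d\exp\!\big(-r^2(\epsilon^{-2}-\epsilon_0^{-2})/(2\lambda)\big)=O(\epsilon^k).
\]
Hence the complementary event contributes at most $C\rho$.
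\end{proof}

Define the first order perturbation of the cost by
\[
\delta J_1^\pi=DF^\pi(0)\,\epsilon w .
\]
By the chain rule this is the quantity so named in \cite{d2c}, namely $\sum_t\bar C_t\delta x^l_t$ with
\[
\delta x^l_1=0,\qquad \delta x^l_{t+1}=(A_t+B_tK_t)\delta x^l_t+\epsilon B_tw_t .
\]
Here $A_t,K_t,\bar C_t$ are the derivatives at $\bar x_t$ of $f$, of $\pi_t$, and of the closed loop cost at time $t$. (The last term is written $\epsilon w_t$ in \cite{d2c}; Remark \ref{general} also covers noise that enters in that way.) We shall not need this recursion.

\begin{proposition}\label{P1}
For every regular policy $\pi$,
\begin{align*}
\tilde J^\pi&=\bar J^\pi+O(\epsilon^2),\\
\Var(J^\pi)&=\Var(\delta J_1^\pi)+O(\epsilon^4),
\end{align*}
and $\Var(\delta J_1^\pi)=O(\epsilon^2)$. The constants are uniform over any uniformly regular family.
\end{proposition}
\begin{proof}
Put $\Delta=F^\pi-F^\pi(0)$. Taylor's theorem gives $\Delta=L+Q+O(|z|^3)$, where $L=DF^\pi(0)$ is linear and $Q$ is a quadratic form. Thus, near $0$,
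\[
\Delta=L+O(|z|^2),\qquad \Delta^2=L^2+2LQ+O(|z|^4).
\]
Both remainders are integrable at $z=\epsilon_0w$, by regularity. Now take $z=\epsilon w$. The polynomials $L$ and $LQ$ are odd, so they have mean zero, and Lemma \ref{L1} gives
\[
\E[\Delta]=O(\epsilon^2),\qquad \E[\Delta^2]=\E[L^2]+O(\epsilon^4).
\]
The claims follow because $\Var(J^\pi)=\E[\Delta^2]-(\E[\Delta])^2$ and $\Var(\delta J_1^\pi)=\E[L(\epsilon w)^2]=\epsilon^2\E[L(w)^2]$. Every constant depends on $\pi$ only through $r,M,\epsilon_0$.
\end{proof}

\subsection{Near Optimality of the Decoupled Policy}

\textit{Open Loop Design.} Let $G(v)$ be the cost \eqref{cost} of the control sequence $v$ in the absence of noise. As in \cite{d2c}, the plan $\bar u^*$ is a global minimizer of $G$. Let $\bar x^*$ be its trajectory.

\textit{Closed Loop Design.} The decoupled policy is
\begin{equation}\label{policy}
\pi_t^*(x)=\bar u_t^*+K_t^*(x-\bar x_t^*).
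\end{equation}
In \cite{d2c} the gains minimize $\Var(\delta J_1^\pi)$, a problem whose solutions do not depend on $\epsilon$. We allow any fixed gains.

\begin{proposition}\label{P2}
Suppose that the policy \eqref{policy} is regular.

(a) With the infimum taken over all policies,
\[
0\le\tilde J^{\pi^*}-\inf_\pi\tilde J^\pi=O(\epsilon^2).
\]
In particular, $|\tilde J^{\pi^*}-\tilde J^{\pi^o}|=O(\epsilon^2)$ when $\pi^o$ exists.

(b) Every regular policy $\pi$ with nominal control $\bar u^*$ satisfies
\begin{equation}\label{var}
\Var(J^\pi)=\epsilon^2\sum_{t=1}^{T-1}(\bar u_t^*)'RWR\,\bar u_t^*+O(\epsilon^4).
\end{equation}
Hence $\Var(J^{\pi^*})$ is within $O(\epsilon^4)$ of the variance of each such policy. It is also within $O(\epsilon^4)$ of the infimum of the variance over any uniformly regular family of them.
\end{proposition}
\begin{proof}
Write $\ip{a}{b}=\sum_t a_t'Rb_t$, and let $u=u(z)$ be the controls that a policy $\pi$ produces under the disturbance $z$. By \eqref{dyn}, the states are exactly those of the noiseless system driven by $u+z$. So $F^\pi(z)$ and $G(u+z)$ differ only in their control costs, which are $\frac12\ip{u}{u}$ and $\frac12\ip{u+z}{u+z}$. That is,
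\begin{equation}\label{key}
\boxed{F^\pi(z)=G(u+z)-\ip{u}{z}-\tfrac12\ip{z}{z}.}
\end{equation}

(a) Take the expectation of \eqref{key} at $z=\epsilon w$, for any policy with $\tilde J^\pi<\infty$. The first term is at least $G(\bar u^*)$. The second has mean zero, since $u_t$ is independent of $w_t$. (Its integrability is clear if $R\succ0$ and $l,c_T$ are bounded below, as then $\E|u_t|^2<\infty$. The Appendix checks it in general.) Therefore every policy satisfies
\begin{equation}\label{lower}
\tilde J^\pi\ge G(\bar u^*)-\tfrac12(T-1)\tr(RW)\,\epsilon^2 .
\end{equation}
Proposition \ref{P1} gives $\tilde J^{\pi^*}=G(\bar u^*)+O(\epsilon^2)$, and (a) follows.

(b) Differentiate \eqref{key} at $z=0$. We have $u(0)=\bar u^*$, and $DG(\bar u^*)=0$ because $\bar u^*$ minimizes $G$. Thus
\begin{equation}\label{first}
\delta J_1^\pi=-\epsilon\ip{\bar u^*}{w}.
\end{equation}
Proposition \ref{P1} now gives \eqref{var}, uniformly over a uniformly regular family. The leading term of \eqref{var} is the same for $\pi$ and $\pi^*$, which proves both comparisons.
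\end{proof}

This completes the proof of the principle. We add two observations.

\begin{remark}[Role of the gain]
By \eqref{first}, $\Var(\delta J_1^\pi)$ does not depend on the gains when the plan is optimal. Every gain therefore solves the closed loop problem of \cite{d2c}, including the LQR gain that is used there as a surrogate. Feedback can still matter, but its effect starts at order $\epsilon^2$ in the mean and at order $\epsilon^4$ in the variance.
\end{remark}

\begin{remark}[General dynamics and costs]\label{general}
It is remarked in \cite{d2c} that the special forms \eqref{dyn} and \eqref{cost} can be dropped. Consider $x_{t+1}=h_t(x_t,u_t,\epsilon w_t)$ with a stage cost $c(x,u)$, and define regularity with $h_t,c$ in place of $f,l$. Proposition \ref{P1} and its proof are unchanged.

For the variance, let $\Phi(u,z)$ be the cost of the controls $u$ under the disturbance $z$. Then $G=\Phi(\cdot,0)$ and $F^\pi(z)=\Phi(u(z),z)$. If $u(0)=\bar u^*$, the chain rule and $DG(\bar u^*)=0$ give $DF^\pi(0)=\partial_z\Phi(\bar u^*,0)$. This again does not depend on $\pi$, so both comparisons in (b) persist.

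For the mean, suppose that the optimal policies for small $\epsilon$ form a uniformly regular family, as is implicit in \cite{d2c}. Then, arguing as in that paper, Proposition \ref{P1} gives
\[
\tilde J^{\pi^o}\ge\bar J^{\pi^o}-C\epsilon^2\ge G(\bar u^*)-C\epsilon^2 ,
\]
which replaces \eqref{lower} and proves (a). Section \ref{ex2} shows that the general model does need an extra hypothesis here.
\end{remark}

\section{Examples}\label{sec4}
In both examples $T=3$, $x_1=0$, $l=0$ and $R=W=1$, with scalar controls and noise.

\subsection{Sharpness and the Class of Competing Policies}\label{ex1}
Take $x_{t+1}=u_t+\epsilon w_t$ and $c_T(x)=\frac12(x-2)^2$. Then
\[
J^\pi=1+\tfrac12u_1^2+(u_2-1)^2+\epsilon(u_2-2)w_2+\tfrac12\epsilon^2w_2^2 ,
\]
so $\bar u^*=(0,1)$. With $K_2^*=K$ we have $u_2=1+K\epsilon w_1$, and
\begin{align*}
\tilde J^{\pi^*}&=1+(K^2+\tfrac12)\epsilon^2,\\
\Var(J^{\pi^*})&=\epsilon^2+(2K^4+K^2+\tfrac12)\epsilon^4 .
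\end{align*}
Comparing $K=1$ with $K=0$ shows that the order in (a) cannot be improved.

Now take $u_1=0$ and $u_2=2-\exp(-nx_2^2)$. For each $n\ge1$ this is a regular policy with nominal control $\bar u^*$. Fix $\epsilon$ and let $n\to\infty$. Then $u_2\to2$ boundedly and almost surely, so $J^\pi\to2+\frac12\epsilon^2w_2^2$ in $L^2$, and the variance tends to $\epsilon^4/2$. The infimum of the variance over all smooth policies with this plan thus lies at least $\epsilon^2$ below $\Var(J^{\pi^*})$.

The variance assertion of \cite{d2c} is therefore false if the competing policy may vary with $\epsilon$ without any common bound. It has to be read for fixed policies or for uniformly controlled families, as in (b).

\subsection{Noise Outside the Control Channel}\label{ex2}
Take $x=(a,b)$, with $a_{t+1}=a_t+\epsilon w_t$ and $b_{t+1}=u_t$, and let $c_T(a,b)=(b^2-1)^2-\frac12b^2+ab+a^2$. This system is not of the form \eqref{dyn}. Its cost is
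\[
J^\pi=\tfrac12u_1^2+(u_2^2-1)^2+a_3u_2+a_3^2 ,
\]
where $a_3=\epsilon(w_1+w_2)$. The optimal plans $(0,\pm1)$ have nominal cost $0$, so $\tilde J^{\pi^*}=O(\epsilon^2)$ by Proposition \ref{P1}. However, the policy $u_1=0$, $u_2=-\operatorname{sign}(a_2)$ has expected cost $-\sqrt{2/\pi}\,\epsilon+2\epsilon^2$. The gap is at least of order $\epsilon$, although all the data are polynomial.

\section{CONCLUSIONS}
Under actuator noise, every noisy trajectory is a noiseless trajectory for another input. The resulting identity \eqref{key}, together with one Taylor expansion, proves both parts of the decoupling principle. It also gives the explicit bound \eqref{lower}, valid for every policy at every noise level, and the explicit leading variance \eqref{var}. The argument does not address the higher order optimality of specially chosen gains or of replanning, for which see \cite{feedback,tpfc,messerer}.

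\begin{thebibliography}{11}

\bibitem{d2c}
R.~Wang, K.~Parunandi, D.~Yu, D.~Kalathil, and S.~Chakravorty, ``Decoupled data based approach for learning to control nonlinear dynamical systems,'' \emph{arXiv:1904.08361}, 2019. Journal version: \emph{IEEE Trans. Automatic Control}, vol.~67, pp.~3582--3589, 2022.

\bibitem{separation}
M.~Rafieisakhaei, S.~Chakravorty, and P.~R. Kumar, ``A near-optimal separation principle for nonlinear stochastic systems arising in robotic path planning and control,'' \emph{arXiv:1705.08566}, 2017.

\bibitem{experiments}
M.~N. Gul Mohamed, S.~Chakravorty, and D.~A. Shell, ``Experiments with tractable feedback in robotic planning under uncertainty: Insights over a wide range of noise regimes (extended report),'' \emph{arXiv:2002.10505}, 2020.

\bibitem{feedback}
M.~N. Gul Mohamed, S.~Chakravorty, R.~Goyal, and R.~Wang, ``On the feedback law in stochastic optimal nonlinear control,'' \emph{arXiv:2004.01041}, 2020.

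\bibitem{fleming}
W.~H. Fleming, ``Stochastic control for small noise intensities,'' \emph{SIAM J. Control}, vol.~9, pp.~473--517, 1971.

\bibitem{tpfc}
K.~S. Parunandi and S.~Chakravorty, ``T-PFC: A trajectory-optimized perturbation feedback control approach,'' \emph{arXiv:1902.01389}, 2019.

\bibitem{messerer}
F.~Messerer, K.~Baumg\"artner, S.~Lucia, and M.~Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' \emph{IEEE Control Systems Letters}, 2024, arXiv:2403.04559.

\bibitem{oehlert}
G.~W. Oehlert, ``A note on the delta method,'' \emph{The American Statistician}, vol.~46, pp.~27--29, 1992.

\bibitem{williams}
G.~Williams, P.~Drews, B.~Goldfain, J.~M. Rehg, and E.~A. Theodorou, ``Information-theoretic model predictive control: Theory and applications to autonomous driving,'' \emph{IEEE Trans. Robotics}, vol.~34, pp.~1603--1622, 2018.

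\bibitem{rogers}
L.~C.~G. Rogers, ``Pathwise stochastic optimal control,'' \emph{SIAM J. Control and Optimization}, vol.~46, pp.~1116--1132, 2007.

\bibitem{brown}
D.~B. Brown, J.~E. Smith, and P.~Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Operations Research}, vol.~58, pp.~785--801, 2010.

\end{thebibliography}

\section*{APPENDIX}

\subsection*{Integrability for Costs of Arbitrary Sign}
We check that $\tilde J^\pi<\infty$ makes $\ip{u}{w}$ integrable with mean zero, with no positivity assumption on $R$, $l$ or $c_T$. Put $\xi_t=-\epsilon u_t'Rw_t$, $S_0=0$ and $S_t=S_{t-1}+\xi_t$. By \eqref{key},
\[
S_{T-1}\le J^\pi-G(\bar u^*)+\tfrac12\epsilon^2\ip{w}{w},
\]
so $\E[S_{T-1}^+]<\infty$. Changing the sign of $w_t$ preserves the law of $w$, fixes $S_{t-1}$, and changes the sign of $\xi_t$. Since
\[
2S_{t-1}^+\le(S_{t-1}+\xi_t)^++(S_{t-1}-\xi_t)^+ ,
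\]
we get $\E[S_{t-1}^+]\le\E[S_t^+]$. Hence every $S_t^+$ is integrable.

If $S_{t-1}$ is integrable, then so is $\xi_t^+\le S_t^++|S_{t-1}|$. As $\xi_t$ has a symmetric law, it is then integrable with mean zero. Induction on $t$ completes the check.

\end{document}
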